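\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ninf}{\N_\infty}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{Increasing subsequences suffice to\\ well-quasi-order integer packing sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer packing sets are the downward closed subsets of $\N^n$.
They are known to be well-quasi-ordered by inclusion, with proofs based on primary decomposition, minimal bad sequences, Higman's lemma, or Ramsey's theorem for triples.
We give a short proof that needs none of these.
It uses twice, once for points and once for their limits, the elementary fact that every sequence in $(\N\cup\{\infty\})^n$ has an increasing subsequence.

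The same argument proves the extension of the theorem to products of posets, due to Farley and Schmidt.
\end{abstract}

\section{Introduction}
\label{sec: intro}

Let $\preceq$ be a \emph{quasi-order}, that is, a reflexive and transitive relation.
An infinite sequence $a_1,a_2,\ldots$ is \emph{increasing} if $a_1\preceq a_2\preceq\cdots$, and it is \emph{bad} if $a_i\not\preceq a_j$ whenever $i<j$.
A quasi-order without bad sequences is a \emph{well-quasi-order} (\emph{wqo}).
The basic example, given by Dickson's lemma \cite{Dickson}, is $\N^n$ with the componentwise order, where $\N=\{0,1,2,\ldots\}$.

A \emph{downset} of a poset is a subset that contains, together with any element, all smaller elements.
Following Del Pia, Gijswijt, Linderoth and Zhu \cite{DGLZ}, we call the downsets of $\N^n$, finite or infinite, the \emph{integer packing sets} in $\R^n$.
The purpose of this paper is to give a simpler proof of the main theorem of \cite{DGLZ}.

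\begin{theorem}
\label{theo: main}
For every $n\ge1$, inclusion is a well-quasi-order on the integer packing sets in $\R^n$.
\end{theorem}

The name comes from Integer Optimization: if $A$ and $b$ are nonnegative, then $\{x\in\N^n\mid Ax\le b\}$ is an integer packing set.
In \cite{DGLZ}, Theorem~\ref{theo: main} is used to show that $k$-aggregation closures of packing polyhedra are polyhedral.
That deduction relies only on the statement of the theorem, so it can be combined with the proof given here.

Our proof can be summarized in one sentence.
Given a bad sequence $Q_1,Q_2,\ldots$, we choose points $x^{ij}\in Q_i\setminus Q_j$ for $i<j$, make the rows of this array increasing, and compare the limits of the rows.
The same steps yield a more general known result, attributed to Farley and Schmidt in \cite[Theorem~4.2]{Maclagan} and proved in \cite[Proposition~1.12]{AP} by means of Higman's lemma.
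For a poset $X$, let $\D(X)$ be the set of its downsets, ordered by inclusion.

\begin{theorem}
\label{theo: product}
Let $X_1,\ldots,X_n$ be posets such that each $\D(X_c)$ is a wqo.
Then $\D(X_1\times\cdots\times X_n)$ is a wqo, where the product is ordered componentwise.
\end{theorem}

Theorem~\ref{theo: main} has been proved several times, often in terms of monomial ideals, which correspond to the complements of integer packing sets.
It follows from Nash-Williams' theory of better-quasi-orders; see \cite{AH}.
Maclagan \cite{Maclagan} treats finite sets first and reaches the general case by primary decomposition.
Aschenbrenner and Pong \cite{AP} use induction on $n$, cutting each set into slices and applying a minimal bad sequence argument.
The proof in \cite{DGLZ} uses the same slices and Higman's lemma \cite{Higman}.
One can also show that each set is a finite union of possibly unbounded boxes, and apply Higman's lemma to the lists of boxes.

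The shortest earlier proof that we know uses the infinite Ramsey theorem; see Aschenbrenner and Hemmecke \cite[Section~4]{AH}, and Aichinger and Aichinger \cite[Section~4]{AA}.
In its leanest form, it takes the points $x^{ij}$ above and colors each triple $i<j<k$ by a coordinate in which $x^{ij}$ exceeds $x^{jk}$.
An infinite monochromatic set then gives an infinite descent in $\N$.

Our proof differs from these in the following respects:
(i) It quotes no result, and its only lemma is proved by repeatedly taking a minimum;
(ii) It makes a single diagonal selection, whereas the usual proof of Ramsey's theorem for triples is a diagonal selection that calls on another one, the theorem for pairs, at every step;
(iii) It needs no finite description of an integer packing set, whether by slices, primary components or boxes, and hence no theorem on finite words or finite subsets;
(iv) It does not distinguish finite sets from infinite ones, or descending chains from antichains.

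The individual ideas have precedents in Order Theory.
The array $x^{ij}$ is standard \cite[Proposition~3.2]{Pequignot}.
Making its rows increasing is the first step in the proof that a wqo whose downsets are not a wqo contains Rado's poset \cite{Rado,Laver}.
In the accounts \cite[Theorem~4.1]{AH} and \cite[Theorem~3.3]{Pequignot}, this step is done with Ramsey's theorem for triples and is followed by Ramsey's theorem for quadruples.
Repeated thinning of a sequence of downsets occurs in Rado's work (see \cite[Lemma~2.12]{Pequignot}) and in \cite[Lemma~5.1]{Maclagan}, and limits with infinite coordinates are familiar from \cite{KM}.
Closest to our argument is the general principle that the downsets of a wqo are controlled by its increasing sequences.
Pouzet and Sauer \cite[Theorem~2.16]{PS} prove it by decomposing downsets into finitely many ideals, and Carroy and Pequignot \cite{CP} study limits of arrays in the space of ideals.
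Our contribution is the direct proof obtained by noticing that, for $\N^n$, one elementary lemma both produces the limits and compares them, and that this comparison already gives the contradiction.

Section~\ref{sec: preliminaries} contains the lemma, and Section~\ref{sec: main proof} the proof of Theorem~\ref{theo: main}.
These two sections are self-contained.
Theorem~\ref{theo: product} is proved in Section~\ref{sec: products}.

\section{Preliminaries on increasing subsequences}
\label{sec: preliminaries}

Let $\Ninf=\N\cup\{\infty\}$, with $\infty$ as its largest element, and order $\Ninf^n$ componentwise.
All sequences and subsequences are infinite, and increasing sequences may have equal terms.
We use Dickson's lemma in the following form, and include the standard proof.

\begin{lemma}
\label{lem: subsequence}
Every sequence in $\Ninf^n$ has an increasing subsequence.
\end{lemma}

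\begin{proof}
Every nonempty subset of $\Ninf$ has a least element.
So for $n=1$ we can take a smallest term, then a smallest term among those that follow it, and so on.
For general $n$, we do this for each coordinate in turn.
\end{proof}

\section{Integer packing sets admit no bad sequence}
\label{sec: main proof}

\begin{proof}[Proof of Theorem~\ref{theo: main}]
Suppose that $Q_1,Q_2,\ldots$ is a bad sequence of integer packing sets.
For all $i<j$ choose $x^{ij}\in Q_i\setminus Q_j$, and call the sequence $(x^{ij})_{j>i}$ \emph{row $i$}.

By passing to a subsequence, we may assume that every row is increasing.
Indeed, for $i=1,2,\ldots$ in turn, select an increasing subsequence of row $i$ by Lemma~\ref{lem: subsequence}, discard the indices $j>i$ that were not selected, and renumber.
Earlier rows remain increasing, and from step $i$ on the first $i$ indices are never discarded, so infinitely many indices survive.

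Let $v^i\in\Ninf^n$ be the componentwise supremum of row $i$.
By Lemma~\ref{lem: subsequence}, there are $i<j$ with $v^i\le v^j$, and thus
$$
x^{ij}\le v^i\le v^j.
$$
Since the coordinates of $x^{ij}$ are finite and row $j$ is a sequence of integer vectors increasing to $v^j$, we have $x^{ij}\le x^{jk}$ for all large $k$.
But $x^{jk}$ lies in the downset $Q_j$.
Hence $x^{ij}\in Q_j$, contrary to the choice of $x^{ij}$.
\end{proof}

\section{Generalization to products of posets}
\label{sec: products}

For general posets, unions of downsets take the place of suprema.
Instead of Lemma~\ref{lem: subsequence} we use the standard fact that every sequence in a wqo has an increasing subsequence \cite[Theorem~2.1]{Higman}.

\begin{proof}[Proof of Theorem~\ref{theo: product}]
Let $X=X_1\times\cdots\times X_n$ and $W=\D(X_1)\times\cdots\times\D(X_n)$, both ordered componentwise.
Applying the above fact to each coordinate in turn, we see that every sequence in $W$ has an increasing subsequence.
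For $x\in X$, define $\hat x\in W$ by $\hat x_c=\{a\in X_c\mid a\le x_c\}$.
Then $x\le y$ if and only if $\hat x\le\hat y$, so every sequence in $X$ has an increasing subsequence as well.

Suppose that $Q_1,Q_2,\ldots$ is a bad sequence in $\D(X)$, and choose $x^{ij}\in Q_i\setminus Q_j$ for all $i<j$.
As in the proof of Theorem~\ref{theo: main}, we may assume that every row is increasing.
Define $v^i\in W$ by
$$
v^i_c=\{a\in X_c\mid a\le x^{ik}_c\text{ for some }k>i\},\qquad c=1,\ldots,n.
$$
There are $i<j$ with $v^i\le v^j$.
For each $c$ we have $x^{ij}_c\in v^i_c\subseteq v^j_c$, so $x^{ij}_c\le x^{jk}_c$ for some $k>j$, and then for all larger $k$ because row $j$ is increasing.
For large $k$ we therefore have $x^{ij}\le x^{jk}\in Q_j$.
This gives $x^{ij}\in Q_j$, a contradiction.
\end{proof}

\end{document}
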